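# Posterior Contraction for Random Spanning Tree Partition Models Without Counting Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The posterior concentration theorem of Luo, Sang and Mallick (2021) for spatially clustered regression assumes a bound on the number of contiguous partitions. That bound fails on the spatial graphs for which the model was designed. This article removes it in two ways.

With the prior unchanged, we prove that the posterior is consistent on sparse graphs. For an intercept model on graphs of average degree $\Delta$, the worst-case contraction exponent has exact order $1/\log\Delta$. With one hyperparameter, the scale $b_0$ of the variance prior, taken of order $n$, we prove an oracle inequality on every connected graph that recovers and improves the original rate. No choice $b_0=o(n)$ achieves this. On random Delaunay graphs with regular regions, the inequality gives the minimax rate $n^{-1/4}$ with no logarithmic factor.

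**Keywords:** contiguous partitions, minimum spanning tree, oracle inequality, posterior concentration, varying coefficient models

## 1. Introduction

Random spanning trees provide a convenient prior on the contiguous partitions of a graph: one draws a tree, deletes a few edges, and takes the pieces as clusters. Luo et al. (2021) built the Bayesian Spatially Clustered Coefficient (BSCC) model on this prior. Their Theorem 3 gives the contraction rate $(g_n^*\log n/n)^{1/2}$, where $g_n^*-1$ is the largest number of jumps of the true coefficient along a spanning tree. Their Corollary 6 gives the rate $n^{-1/4}\log^{3/4}n$ on two random spatial graphs.

Both results assume that the true partition has few contiguous refinements. We call this the *counting condition*. As stated, it fails whenever $g_n^*\le n^{1-\zeta}$ for some $\zeta>0$, and in particular on both spatial graphs.

Our main contribution is a theory for the same model that counts no partitions. First, we keep all priors unchanged and replace the counting condition by a condition on degrees, together with a mild lower bound on the covariate. If a fixed fraction of the vertices have degree at most $\Delta$, the squared error is at most of order $(g_n^*\log n/n)^{\eta/\log\Delta}$ for a constant $\eta>0$. The order $1/\log\Delta$ is sharp, so the counting condition cannot simply be deleted from the original theorem.

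Second, we show that when $b_0\asymp n$ the original rate holds on every connected graph. The result allows several covariates and a misspecified mean, and it replaces $g_n^*\log n$ by a complexity that is never larger. On the two spatial graphs the rate improves to $n^{-1/4}\log^{1/4}n$. On the Delaunay graph with regular regions it is $n^{-1/4}$.

The obstacle in both cases is that a few finely interwoven clusters can imitate Gaussian noise, while the posterior compensates by underestimating the noise variance. Sparsity of the graph makes such an imitation detectable. A large $b_0$ makes it expensive.

Section 2 reviews related work. Section 3 describes the model, states the results, and discusses the choice of $b_0$. Section 4 concludes. All proofs are in the Appendix.

## 2. Related Work

Spanning tree methods for spatial clustering were developed by Teixeira et al. (2019), Li and Sang (2019) and Luo et al. (2021). The theory of Lee et al. (2021) retains a counting condition. More recent work reduces the partition space instead. Huang and Sang (2025) and Bhattacharyya and Sang (2026) place uniform spanning trees on a coarse mesh, and Huang et al. (2026) use adaptive quotient graphs. These papers prove consistency of the partition for well separated regions. We study the regression mean, keep the full partition space, and assume no separation. For penalized estimators, Fan and Guan (2018) give oracle inequalities in terms of cut size.

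Prior mass alone does not imply posterior consistency (Barron et al., 1999), but it suffices for tempered likelihoods (Walker and Hjort, 2001; Leung and Barron, 2006; Bhattacharya et al., 2019). Theorem 5 uses that principle: a large $b_0$ inflates the variance and so acts as a temperature inside an ordinary posterior. Theorem 4 involves no tempering and needs a new test.

Several other tools are borrowed. Unbiased estimation of trigonometric polynomials and lower bounds by moment matching appear in Lepski et al. (1999); see Wu and Yang (2020) for Gaussian mixtures with unknown variance. Lemma 10 is an equal-weight quadrature bound of a known type (Peled, 2010; Kane, 2015), proved here for completeness. Proposition 2 uses the cycle space in the manner of Timár (2013). Procaccia and Tucker-Foltz (2022) relate partition probabilities to cut size for uniform spanning trees of planar graphs.

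## 3. Methodology

### 3.1 The Prior Model for Contiguous Partitions

Let $\mathcal G$ be a connected graph on locations $\mathbf s_1,\ldots,\mathbf s_n$. The prior of Luo et al. (2021) gives the edges independent uniform weights and takes the minimum spanning tree $\mathcal T$. Independently, it draws $k\in\{1,\ldots,n\}$ with probability proportional to $(1-c)^k$. It then deletes $k-1$ uniformly chosen edges of $\mathcal T$.

An edge is a *jump* of $\beta\in\mathbb R^n$ if $\beta$ differs at its endpoints. The *clusters* of $\beta$ are the components left when all jumps are removed from $\mathcal G$. Let $J_{\mathcal T}(\beta)$ be the number of jumps in $\mathcal T$.

**Definition 1** *The complexity of $\beta$ is $K(\beta)=-\log E\{n^{-J_{\mathcal T}(\beta)-1}\}$, where the expectation is over the prior on $\mathcal T$.*

For every $j\ge 0$,
$$\log n\le K(\beta)\le (j+1)\log n-\log \mathrm{pr}\{J_{\mathcal T}(\beta)\le j\}.\tag{1}$$
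In particular $K(\beta^*)\le g_n^*\log n$, where $g_n^*=1+\max_{\mathcal T}J_{\mathcal T}(\beta^*)$. The next bound is often better. We say that a family of cycles *spans* if every cycle is a sum of its members modulo 2.

**Proposition 2** *Let $\beta$ have $k$ clusters and jump set $\partial$, and let $\mathcal Z$ be a spanning family of cycles. Let $F$ be a set of edges, disjoint from $\partial$, such that every member of $\mathcal Z$ that meets $\partial$ lies in $F\cup\partial$. Then $K(\beta)\le k\log n+(|F|+|\partial|)\log 2$.*

On a rectangular lattice of any fixed dimension, the unit squares span. Hence $K(\beta)\le k\log n+O(|\partial|)$ there, whatever the shapes of the clusters.

### 3.2 The Hierarchical Model

The BSCC model is
$$y_i\overset{ind.}{\sim}\mathrm N(\mu_i,\sigma^2),\qquad \mu_i=\sum_{m=1}^p x_m(\mathbf s_i)\beta^{(m)}_i .$$
Each $\beta^{(m)}\in\mathbb R^n$ is constant on the clusters of its own partition, drawn independently as in Section 3.1. Given $\sigma^2$ and $\lambda$, the cluster values are independent $\mathrm N(0,\sigma^2/\lambda)$. Finally, $\sigma^2\sim\mathrm{IG}(a_0/2,b_0/2)$ and $\lambda\sim\mathrm{Gamma}(c_0/2,d_0/2)$ independently.

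The data are generated as $y\sim \mathrm N_n(\mu^*,\sigma^{*2}I)$, and $\Pi_n$ denotes the posterior. Throughout, $p,\sigma^*,a_0,c_0,d_0$ are fixed and positive.

### 3.3 Theoretical Properties

Let $P_n(j)$ be the number of contiguous partitions with at most $j$ clusters that refine the true partition. The counting condition, part of Assumption (C3) of Luo et al. (2021), requires $\log P_n(g_n^*q_n)=O(g_n^*\log n)$ for a sequence $q_n\to\infty$. Their Corollary 6 requires the same with a multiple of $\sqrt{n\log n}$ in place of $g_n^*$.

**Proposition 3** *Suppose the true partition has at most $g_n$ clusters, where $g_n\le n^{1-\zeta}$ for some $\zeta>0$. If $q_n\to\infty$, then $\log P_n(g_nq_n)/(g_n\log n)\to\infty$.*

Their proof needs only a large constant in place of $q_n$. This does not help on a square lattice, because a block of order $n$ vertices has exponentially many comb-shaped splits into two connected parts.

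Fix $M_0\ge2$, and call $\beta$ *admissible* if $\max_i|\beta_i|\le n^{M_0}$. We use the following assumptions.

(A1) The covariates are non-random and bounded in absolute value by $M_0$.

(A2) $1-c\asymp n^{-\alpha}$ for a constant $\alpha>0$.

(A3) At least $n/M_0$ vertices have degree at most $\Delta_n$, where $\Delta_n\ge2$, and have $|x|\ge1/M_0$ at the vertex and at all its neighbors.

Assumptions (A1) and (A2) and admissibility correspond to (C1), (C4) and (C2) of Luo et al. (2021). Assumption (A3) replaces the counting condition. For an intercept model it holds whenever the average degree is at most $\Delta_n/2$.

**Theorem 4** *(Fixed hyperparameters) Let $p=1$, let $b_0$ be fixed, and let $\mu_i^*=x(\mathbf s_i)\beta_i^*$ with $\beta^*$ admissible and $g_n^*\log n\le n$. Under (A1)–(A3), there are constants $M,\eta>0$, not depending on the graphs or on $\Delta_n$, such that with probability one*
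$$\Pi_n\left\{\frac1n\|\mu-\mu^*\|^2\ge M\Big(\frac{g_n^*\log n}{n}\Big)^{\eta/\log\Delta_n}\ \Big|\ y\right\}\longrightarrow0 .$$

For bounded $\Delta_n$, the posterior is therefore consistent as soon as $g_n^*=o(n/\log n)$. The next theorem needs no assumption on the graph or on the form of $\mu^*$.

**Theorem 5** *(Arbitrary graphs) Assume (A1), (A2) and $1/M_0\le b_0\le M_0n$. Let $\bar\beta^{(1)},\ldots,\bar\beta^{(p)}$ be any admissible vectors, with corresponding mean $\bar\mu$, and suppose*
$$\|\bar\mu-\mu^*\|^2/\sigma^{*2}+\sum_{m=1}^pK(\bar\beta^{(m)})\le r_n\le n .\tag{2}$$
*There is a constant $M$, not depending on the graphs, such that with probability one*
$$\Pi_n\left\{\frac1n\|\mu-\mu^*\|^2+\Big(\sigma^2-\sigma^{*2}-\frac{b_0}n\Big)^2\ge \frac{Mr_n}{b_0}\ \Big|\ y\right\}\longrightarrow0 .$$

Taking $b_0\asymp n$, $\bar\beta=\beta^*$ and $r_n=g_n^*\log n$ gives the conclusion of Theorem 3 of Luo et al. (2021) on every connected graph. The dependence on $\Delta_n$ in Theorem 4 and on $b_0$ in Theorem 5 is sharp in the following sense.

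**Theorem 6** *(Lower bounds) Let $p=1$, $x\equiv1$ and $\sigma^*=1$, and assume (A2). Fix $\zeta\in(0,1/2]$ and let $n^\zeta\le g_n\le n^{1-\zeta}$. There are positive constants $c_1,C_0,\Delta_0$ such that, in each case below, some connected graphs and admissible $\beta^*$ with $g_n^*\le g_n$ satisfy*
$$\Pi_n\big(n^{-1}\|\mu-\mu^*\|^2\le c_1\delta_n\mid y\big)\longrightarrow0\quad\text{in probability}.$$

*(a) $b_0$ is fixed, $\Delta_n\ge\Delta_0$, and $\delta_n=n^{-C_0/\log\Delta_n}$. The graphs have average degree at most $\Delta_n/2$.*

*(b) $1/M_0\le b_0=o(n)$ and $\delta_n=\min(g_n\log n/b_0,\ n^{-\zeta/2})$. The average degree and the number of true clusters are bounded.*

In this setting, with $b_0$ fixed, the posterior is consistent on all graphs of average degree at most $\Delta_n$ if and only if $\Delta_n=n^{o(1)}$. Part (b) shows that no choice $b_0=o(n)$ gives the original rate on all graphs.

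We now turn to the random designs of Luo et al. (2021), working after their bi-Lipschitz map to the unit square.

(A4) The locations are independent, with a density on $[0,1]^2$ bounded away from zero and infinity. For some $\gamma\asymp\sqrt{\log n/n}$, the graph consists of all pairs within distance $\gamma$ (the *radius graph*) or all Delaunay edges of length at most $\gamma$ (the *Delaunay graph*). It is connected with probability tending to one.

(A5) Each true coefficient is bounded and is constant on the components, called *regions*, of $[0,1]^2\setminus\mathcal B$. Here $\mathcal B$ is a nonempty closed subset of the square that can be covered by $M_0/a$ disks of radius $a$, for every $a\in(0,1]$.

(A6) There are at most $M_0$ regions. Each has a center that can be reached from any point of the region by a curve $\Gamma$ in the square, parametrized by arc length, with $d\{\Gamma(u),\mathcal B\}\ge u/M_0$.

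Assumption (A6) is the John condition. It holds for finitely many Lipschitz or convex regions. Covariates are treated as non-random given the locations.

**Proposition 7** *Under (A4) and (A5), each true coefficient $\beta^*$ has an admissible approximation with $\|\bar\beta-\beta^*\|^2+K(\bar\beta)=O_P(\sqrt{n\log n})$. For the Delaunay graph under (A6), the bound is $O_P(\sqrt n)$.*

**Corollary 8** *(Random spatial graphs) Assume (A1), (A2), (A4) and (A5). For every $M_n\to\infty$, we have $\Pi_n(n^{-1/2}\|\mu-\mu^*\|\ge M_n\varepsilon_n\mid y)\to0$ in probability in the following cases.*

*(a) If $b_0\asymp n$, then $\varepsilon_n=n^{-1/4}\log^{1/4}n$ for both graphs, and $\varepsilon_n=n^{-1/4}$ for the Delaunay graph under (A6).*

*(b) Let $b_0$ be fixed, let $p=1$, and let $|x|$ be bounded away from zero on some fixed disk in the square. Then, for some $\eta'>0$, $\varepsilon_n=n^{-\eta'}$ for the Delaunay graph and $\varepsilon_n=n^{-\eta'/\log\log n}$ for the radius graph.*

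The rate $n^{-1/4}$ is minimax under (A5) and (A6), by the classical argument for boundary fragments (Korostelev and Tsybakov, 1993). Take $x\equiv1$ and place $\lceil\sqrt n\rceil$ equal triangular bumps of slope one along the top of the lower half square. Let $\beta^*$ be the indicator of the half square together with a uniformly random subset of the bumps. A fixed fraction of the bumps contain exactly one location, and each of these contributes a constant expected squared error to any estimator.

### 3.4 Selection of $b_0$

The choice $b_0\asymp n$ requires no knowledge of the true partition and preserves conjugacy. It shifts the posterior of $\sigma^2$, so the noise variance should then be estimated by $\sigma^2-b_0/n$.

A smaller $b_0$ multiplies the rates in Corollary 8(a) by $(n/b_0)^{1/2}$. For example, $b_0=n/\log n$ keeps $\sigma^2$ itself consistent. It gives $n^{-1/4}\log^{3/4}n$ on both graphs, which is the rate in Corollary 6 of Luo et al. (2021).

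## 4. Conclusions and Discussion

The counting condition in the theory of the BSCC model can be replaced by sparsity of the graph, or removed by a large scale in the variance prior. In each case we have matched the worst-case behavior with a lower bound.

Some questions remain open. For fixed $b_0$, Theorem 4 has a slower rate than the original theorem, and Theorem 6 shows that this is unavoidable on general sparse graphs. The examples are not geometric, however, and we do not know whether a fixed $b_0$ attains $n^{-1/4}$ under (A4). The exponent in Theorem 4 is determined only up to a constant factor. We have not studied recovery of the partition or coverage of credible sets.

## Appendix A. Proofs

Throughout, $n$ is large. The letter $C$ denotes a positive constant that may change between occurrences and never depends on the graph, and $Z$ denotes a standard normal variable. We use three standard facts.

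- An edge is absent from $\mathcal T$ exactly when it is the heaviest edge of some cycle. In particular, the lightest edge at each vertex lies in $\mathcal T$.
- A 1-Lipschitz function of a standard Gaussian vector has variance at most one, and each tail at distance $a$ from its mean has probability at most $e^{-a^2/2}$.
- (McDiarmid) If a function of $N$ independent variables changes by at most $w$ when one variable changes, each such tail has probability at most $\exp\{-2a^2/(Nw^2)\}$.

### A.1 Proofs of Propositions 2 and 3

**Proof** [of Proposition 2] Let $\mathrm{rk}(F)$ be the size of a largest forest in $F$. We claim that
$$\mathrm{rk}(F\cup\partial)-\mathrm{rk}(F)\le k-1.\tag{3}$$
Let $S\subseteq\partial$ extend a largest forest of $F$ to one of $F\cup\partial$. Then no cycle in $F\cup S$ meets $S$.

Suppose $|S|\ge k$. Then $S$ contains a cycle of the multigraph obtained by contracting the clusters. This lifts to a cycle $z$ of $\mathcal G$ with $\emptyset\ne z\cap\partial\subseteq S$. Write $z$ as a sum of members of $\mathcal Z$, and discard those that miss $\partial$. The remaining sum has even degrees, lies in $F\cup S$, and meets $S$. It therefore contains a cycle meeting $S$, a contradiction. This proves (3).

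With probability $\binom{|F|+|\partial|}{|F|}^{-1}\ge2^{-|F|-|\partial|}$, every edge of $F$ is lighter than every jump. Kruskal's algorithm then accepts at most $\mathrm{rk}(F\cup\partial)-\mathrm{rk}(F)$ jumps. Now apply (1). ■

**Proof** [of Proposition 3] Fix a spanning tree of each true cluster. Together these have at least $n/2$ edges, and deleting different edge sets gives different refinements. For fixed $A$ and $j=\lceil Ag_n\rceil$, we eventually have $P_n(g_nq_n)\ge\{n/(2j)\}^j\ge n^{\zeta Ag_n/2}$. Since $A$ is arbitrary, the result follows. ■

### A.2 Proof of Theorem 5

We first set up notation for all three theorems. Rescale so that $\sigma^*=1$, enlarging $M_0$ if needed. Write $b_0=b'+b$. In Theorems 4 and 6(a), take $b=0$. Otherwise take $b'=1/(2M_0)$, so that $b\ge b_0/2$. Let $\Pi$ be the prior with $b'$ in place of $b_0$.

Put $t=\sigma^2$, $t_0=1+b/n$, $v=\mu-\mu^*$, $\xi=y-\mu^*$, and
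$$\Lambda(v,t)=\Big(\frac{t_0}{t}\Big)^{n/2}\exp\Big\{\frac{b+\|\xi\|^2}{2t_0}-\frac{b+\|\xi-v\|^2}{2t}\Big\},\qquad I(A)=\int_A\Lambda\,d\Pi .$$
Then $\Pi_n(A\mid y)=I(A)/I(\Theta)$, where $\Theta$ is the whole parameter space.

We need two prior bounds. By (A2), for $j\ge1$,
$$\Pi(k>j)\le(1-c)^{\lfloor j\rfloor}\le n^{-\alpha j/3}.\tag{4}$$
Also, for admissible $\bar\beta^{(m)}$ and $1/2\le t'\le1+M_0$,
$$\Pi\big(\|\mu-\bar\mu\|\le 1/n,\ t'\le t\le t'+1/n\mid\text{edge weights}\big)\ge\prod_m n^{-Ck_m},\tag{5}$$
where $k_m=J_{\mathcal T^{(m)}}(\bar\beta^{(m)})+1$. Indeed, the prior deletes exactly the jumps of $\bar\beta^{(m)}$ from its tree with probability at least $(1-c)^{k_m}n^{-k_m}$. The stated interval for $t$, together with $1\le\lambda n^{2M_0}\le2$, has probability at least $n^{-C}$. Given these, each cluster value is within $n^{-2}$ of its target with probability at least $n^{-C}$.

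**Lemma 9** *Let $\delta=b/(n+b)$.*

*(a) $E\Lambda(v,t)\le\exp\{-\delta\|v\|^2/(2+2t)-n\delta\min(1,|t^{-1}-t_0^{-1}|^2)/48\}\le 1$.*

*(b) On the event $\|\xi\|\le3\sqrt n$, which has probability at least $1-e^{-2n}$, we have $\Lambda\le(C/t)^{n/2}$.*

*(c) Under (2), $I(\Theta)\ge e^{-C_1r_n}$ with probability at least $1-2e^{-2r_n}$, for a constant $C_1$.*

**Proof** Put $u=1/t$ and $u_0=1/t_0=1-\delta$. Gaussian integration gives
$$E\Lambda=\exp\Big\{\frac n2h(u)-\frac{\delta\|v\|^2}{2(1+\delta t)}\Big\},\qquad h(u)=\log\frac{u}{u_0(u+\delta)}-\frac bn(u-u_0).$$
The function $h$ is concave, $h(u_0)=h'(u_0)=0$, and $h''\le-\delta/12$ on $(0,2]$. This proves (a). For (b), drop the negative term in the exponent of $\Lambda$.

For (c), consider the set in (5) with $t'=t_0$. By Jensen's inequality and independence of the trees, it has prior mass at least $e^{-Cr_n}$. With the stated probability, $\|\xi\|\le3\sqrt n$ and $-\xi^{\mathrm T}(\bar\mu-\mu^*)\le2r_n$. On that set we then have
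$$\log\Lambda\ge-\frac12-\frac{\|v\|^2-2\xi^{\mathrm T}v}{2t}\ge-Cr_n .\qquad ■$$

Write $r=r_n$ and $B=C_1+4$. Call $A$ *negligible* if $I(A)\le e^{-(C_1+2)r}$ with probability at least $1-2e^{-2r}$. Since $r\ge\log n$, Lemma 9(c) and the Borel–Cantelli lemma show that the posterior probability of a negligible set tends to zero almost surely.

By Lemma 9(b), $\{t>\bar t\}$ is negligible for a large constant $\bar t$. By Markov's inequality, $A$ is negligible if $EI(A)\le e^{-Br}$, and hence if $\Pi(A)\le e^{-Br}$. When $b=0$, $\Lambda$ is the likelihood ratio. It then also suffices to have a test of the truth against $A$ with both error probabilities at most $e^{-Br}$.

**Proof** [of Theorem 5] We have $\delta\ge b_0/(Cn)$. For $t\le\bar t$, Lemma 9(a) therefore gives
$$E\Lambda\le\exp\big[-b_0\{\|v\|^2/n+(t-t_0)^2\}/C\big].$$
Also $|t_0-1-b_0/n|\le1/n$. For large $M$, the bound is thus at most $e^{-Br}$ on the set in the theorem. ■

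### A.3 Proof of Theorem 4

Here $b=0$ and $r=g_n^*\log n$. Write $\Delta=\Delta_n$, $x_i=x(\mathbf s_i)$, $Q=n/r$ and $L=M_0^2$.

**Step 1: A large error forces a small variance.** Consider the test that rejects when $\|\xi\|>\sqrt n+\sqrt{2Br}$. Under the parameter $(v,t)$ we have $\xi\sim\mathrm N(v,tI)$, so $E\|\xi\|\ge\{\|v\|^2+(n-1)t\}^{1/2}$. Gaussian concentration shows that
$$\{t\le\bar t,\ \ \|v\|^2/n\ge1-t+CQ^{-1/2}\}\tag{6}$$
is negligible. It remains to bound $1-t$.

**Step 2: Almost every selected vertex agrees with one of a few fixed partners.** Set
$$l=\lceil A\log\Delta\rceil,\quad j=\lceil50L^2\rceil l,\quad\vartheta=\frac{2500^{-j}}{48},\quad D=1+\lceil\Delta\log(1/\vartheta)\rceil,\quad W=2D\Delta .$$
Since $W\le C\Delta^2l$, we can fix the constant $A$ so that $2^l\ge4W$ for all $\Delta\ge2$.

Among the vertices in (A3), choose an independent set $U$ of size $N\ge n/\{M_0(\Delta+1)\}$. Say that $u\in U$ *chooses* the other endpoint of its lightest edge. These edges lie in $\mathcal T$. The choices are independent and uniform over neighbors.

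Call a vertex a *hub* if it has at least $D$ neighbors in $U$. Divide those neighbors, once and for all, into groups of size between $D$ and $2D$. The *partners* of $u$ are its non-hub neighbors and the other members of the groups containing $u$. Each $u$ has at most $W$ partners, and each vertex is a partner of at most $W$ members of $U$.

For a partner $w$, put $\rho_{uw}=x_u/x_w$, so that $|\rho_{uw}|\le L$. Call $u$ *matched* if $v_u=\rho_{uw}v_w$ for some partner $w$.

Call $u$ *lonely* if it chooses a hub and no other member of its group at that hub does so. This has probability at most $(1-1/\Delta)^{D-1}\le\vartheta$. Changing one choice changes the number of lonely vertices by at most two. That number therefore exceeds $2\vartheta N$ with prior probability at most $e^{-\vartheta^2N/2}$.

A vertex that is not lonely is joined to a partner by one or two chosen edges. It is matched unless one of them is a jump of $\beta-\beta^*$. There are at most $k+g_n^*$ such jumps in $\mathcal T$, and each affects at most $2D$ vertices. By (4), outside a set of prior mass $e^{-\vartheta^2N/2}+e^{-Br}$,
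$$\#\{u\in U:\ u\text{ is unmatched}\}\le2\vartheta N+CDr.\tag{7}$$
Let $A_0$ be the set of parameters with at most $3\vartheta N$ unmatched vertices.

**Step 3: A function that separates $A_0$ from white noise.** Fix $\tau\in(0,1]$. Put $S(z)=\sin^2(z/\sqrt j)$, $\kappa=ES(\tau Z)^j$ and $a=4\cdot2500^j\kappa$. Define
$$F(v)=\frac1N\sum_{u\in U}\Big\{S(v_u)^j-\sum_{w}S(v_u)^{j-l}S(\rho_{uw}v_w)^l-\frac{S(v_u)^{2j}}a\Big\},$$
where $w$ runs over the partners of $u$. The summand is at most $0$ if $u$ is matched, and at most $a$ in any case. Hence
$$F(v)\le3\vartheta a=\kappa/4\quad\text{on }A_0.\tag{8}$$

The event $\sqrt j/2\le|Z|\le\sqrt j$ has probability at least $5^{-j}$, and on it $S(\tau Z)\ge\tau^2/5$. Thus $\kappa\ge(\tau^2/25)^j$. Jensen's inequality and $EZ^{2i}\le i^i$ give
$$ES(\tau Z)^{j-l}\le\kappa^{1-l/j}\le\kappa(25/\tau^2)^l,\qquad ES(\rho\tau Z)^i\le(\rho^2\tau^2i/j)^i .$$
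Now let $v\sim\mathrm N(0,\tau^2I)$. The sum over partners has mean at most $W\kappa(25L^2l/j)^l\le\kappa/4$. The last term has mean at most $(2\tau^2)^{2j}/a\le\kappa/4$. Therefore
$$EF(v)\ge\kappa/2\quad\text{when }v\sim\mathrm N(0,\tau^2I).\tag{9}$$

**Step 4: The test statistic.** Each product of powers of $S$ in $F$ is a linear combination of functions $e^{\mathrm i\omega^{\mathrm T}v}$ with $\|\omega\|^2\le16L^2j$. The absolute values of its coefficients sum to at most one. Define $\hat F_\tau$ by multiplying each such exponential by $e^{(1-\tau^2)\|\omega\|^2/2}$. Put $H=(1+2W+1/a)e^{8L^2j}$, and note that
$$H/\kappa\le(C/\tau^2)^{2j}.\tag{10}$$

Under the truth, $E\hat F_\tau(\xi)$ equals the expectation in (9). Under $(v,t)$ with $|1-t-\tau^2|\le1/n$, it is within $H/n$ of $F(v)$. Changing one coordinate of $\xi$ changes $\hat F_\tau(\xi)$ by at most $2H/N$. Under either distribution, each tail at distance $\kappa/12$ from the mean thus has probability at most
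$$\exp\{-\kappa^2N^2/(288H^2n)\}.\tag{11}$$

**Combining parts.** Put $\tau_0^2=(M/2)Q^{-\eta/\log\Delta}$, with $M\ge2e$ large. We show that $\{1-t\ge\tau_0^2\}$ is covered by three negligible sets. It is empty if $\tau_0\ge1$, so assume $\tau_0<1$. Then $\Delta\le Q^\eta$ and $Q\ge2^{1/\eta}$.

We have $j\le C\log\Delta$, and $D$, $1/\vartheta$ and $n/N$ are at most $\Delta^C$. By (10), $H/\kappa\le Q^{C\eta}$ for $\tau\ge\tau_0$. Choose $\eta$ so small that
$$\max(D,\ 1/\vartheta,\ n/N,\ H/\kappa)\le Q^{1/10},$$
and that $Q$ exceeds a sufficiently large constant. Then $\vartheta^2N/2\ge Br$ and $CDr\le\vartheta N$, so by (7) the complement of $A_0$ is covered by two negligible sets. Also $H/n\le\kappa/12$, and (11) is at most $e^{-(B+1)r}$.

Let $\tau^2$ range over the points $\tau_0^2+i/n\le1$, $i=0,1,\ldots$, of which there are at most $n\le e^r$. Reject if $\hat F_\tau(\xi)<5\kappa/12$ for one of them. By (9) and a union bound, the type I error is at most $e^{-Br}$.

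For a parameter in $A_0$ with $1-t\ge\tau_0^2$, some grid point is within $1/n$ of $1-t$. By (8), the corresponding statistic has mean at most $\kappa/3$. Hence the type II error is also at most $e^{-Br}$.

Together with (6), this shows that outside a bounded number of negligible sets,
$$\|v\|^2/n<\tau_0^2+CQ^{-1/2}\le MQ^{-\eta/\log\Delta}.\qquad ■$$

### A.4 Proof of Theorem 6

We first need a quadrature rule.

**Lemma 10** *There is a constant $C_2$ such that, for each integer $R\ge1$, some real numbers $\theta_1,\ldots,\theta_q$ with $q\le e^{C_2R}$ satisfy $q^{-1}\sum_j\theta_j^i=EZ^i$ for $i=1,\ldots,R$. Repeated values are allowed.*

**Proof** Let $A=2\sqrt{R+1}$ and $\mathcal I=[-A,A]$. The Gauss–Hermite rule with $R+1$ nodes has positive weights and nodes in $\mathcal I$, and it is exact through degree $2R+1$. Mehler's formula for the orthonormal Hermite polynomials gives $\sum_i2^{-i}H_i(z)^2=(4/3)^{1/2}e^{z^2/3}$. By Cauchy–Schwarz, there is an integer $2\le V\le e^{CR}$ such that $\sup_{\mathcal I}f^2\le VEf(Z)^2$ for all polynomials $f$ of degree at most $R$.

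If $f\ge0$ on $\mathcal I$, the rule gives $Ef(Z)^2\le Ef(Z)\sup_{\mathcal I}f$. Hence $\sup_{\mathcal I}f\le VEf(Z)$. Let $\nu$ be the arcsine law on $\mathcal I$. The functional
$$f\mapsto\frac{VEf(Z)-\int f\,d\nu}{V-1}$$
is nonnegative on such $f$ and maps 1 to 1. By separation and Carathéodory's theorem, it is represented by a probability measure on $\mathcal I$ with at most $R+1$ atoms.

Let $f_i(z)=\cos\{i\arccos(z/A)\}$, so that $\int f_i\,d\nu=0$ for $i\ge1$. Let $Q_i$ be the least multiple of $i$ that is at least $R+1+Q_1+\cdots+Q_{i-1}$. Put $Q=\sum_{i\le R}Q_i\le e^{CR}$ and $q=VQ$. Place $q-Q$ points on the atoms in proportion to their masses, rounding each count up or down. The sum of $f_i$ over these points is within $R+1$ of $qEf_i(Z)$.

For $i=1,\ldots,R$ in turn, add $Q_i/i$ copies of the points $A\cos\{(\varphi_i+2\pi a)/i\}$, $a=1,\ldots,i$. They contribute zero to the sums of $f_1,\ldots,f_{i-1}$, and $Q_i\cos\varphi_i$ to the sum of $f_i$. They change each later sum by at most $Q_i$. Thus $\varphi_i$ can be chosen to cancel the current error in $f_i$. ■

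**Proof** [of Theorem 6]

**Step 1: Construction.** Let $\tau_1$ be a small constant, chosen at the end.

In case (a), let $R$ be the largest even integer with $e^{C_2R}\le\min(\Delta_n/8,n^{\zeta/2})$, and put $\tau=\tau_1n^{-4/R}$. Take $\Delta_0$ so large that $R\ge16/\zeta$.

In case (b), fix an even $R>16/\zeta$ and put $\tau^2=\min\{\tau_1\zeta g_n\log n/(4b_0),\,n^{-\zeta/2}\}$.

Take $\theta_1,\ldots,\theta_q$ from Lemma 10, and write $\ell=\log(1/\tau)$. In both cases $\tau^2$ is at least a constant multiple of $\delta_n$, for a suitable $C_0$, and
$$q\le n^{\zeta/2},\quad(2\tau)^R\le n^{-4},\quad 1/n\le\tau\le\tau_1,\quad g_n\ell/\tau^2=o(n),\quad b\tau^2\le\tau_1g_n\ell.\tag{12}$$

Put $L=\lceil\ell/\tau^2\rceil$, $f=\lfloor g_n/(2q)\rfloor$ and $N=qf$, so that $g_n/3\le N\le g_n/2$. The graph has $q$ *hubs*. Each hub has its own *rim*, a path on vertices $0,\ldots,fL$, and is joined by *spokes* to the rim vertices $0,L,\ldots,fL$. The spokes divide the rims into $N$ *segments* of $L$ edges. We assign to each segment its $L$ vertices other than the first.

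By (12), the hubs and rims use $o(n)$ vertices. Each remaining vertex, called *outer*, is joined to all the hubs. Let $\beta^*=\tau\theta_j$ on rim $j$ and $\beta^*=0$ elsewhere.

Only spokes can be jumps, so $g_n^*\le N+q+1\le g_n$. The average degree is at most $4q$, and there are at most $q+1$ true clusters. As before, each outer vertex chooses a hub through its lightest edge, independently and uniformly.

**Step 2: An inaccurate fit has large marginal likelihood.** Given the weights, let $\bar\beta=\tau\theta_j$ on hub $j$, on its rim, and on the outer vertices that choose it. The restriction of $\mathcal T$ to the hubs and outer vertices is a forest containing all the chosen edges. It has at most $q-1$ other edges, so $J_{\mathcal T}(\bar\beta)\le q-1$.

Put $t_1=t_0-\tau^2\ge1/2$, and let $n_1\le2NL$ be the number of rim vertices. With probability tending to one,
$$\max_i|\xi_i|\le2\sqrt{\log n},\qquad\sum_{\text{rims}}\xi_i^2\le n_1+\sqrt{n_1\log n}.$$
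Then $\|y-\bar\beta\|\le n$. On the set in (5) with $t'=t_1$, it follows that $\Lambda\ge e^{-4}\Lambda(\bar\beta-\beta^*,t_1)$.

Let $\phi_t$ be the $\mathrm N(0,t)$ density, and put $\psi(z)=q^{-1}\sum_j\phi_{t_1}(z-\tau\theta_j)$. Averaging over the choices gives
$$I(\Theta)\ge n^{-Cq}e^{-b\tau^2}\prod_{\text{outer}}\frac{\psi(\xi_i)}{\phi_{t_0}(\xi_i)}\prod_{\text{rims}}\frac{\phi_{t_1}(\xi_i)}{\phi_{t_0}(\xi_i)}.$$
The factors for the hubs are absorbed in $n^{-Cq}$, because $\sum_j\theta_j^2=q$.

Fourier inversion and Taylor's theorem, with the matching moments, give
$$\sup_z|\psi(z)-\phi_{t_0}(z)|\le\frac{EZ^R}{\pi R!}\int|\tau\omega|^Re^{-t_1\omega^2/2}\,d\omega\le(2\tau)^R\le n^{-4},$$
where we used $(EZ^R)^2\le R!$. Since $\phi_{t_0}(\xi_i)\ge n^{-2}/C$, the first product is at least $1/2$.

Put $a=t_0/t_1-1\le2\tau^2$. The logarithm of the second product is at least
$$\frac{n_1}2\log(1+a)-\frac a2\big(n_1+\sqrt{n_1\log n}\big)\ge-\frac{n_1a^2}2-\frac{\log n}4 .$$
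We have $n_1a^2\le16\tau^2N\ell$ and $q\log n=o(N)$. By (12), with probability tending to one,
$$I(\Theta)\ge e^{-C\tau_1N\ell},\tag{13}$$
where $C$ does not depend on $\tau_1$.

**Step 3: Accurate fits have small marginal likelihood.** Let $A=\{\|v\|^2\le2^{-11}n\tau^2\}$ and $\epsilon=10^{-3}$. Call a segment *weak* if one of its two spokes is heavier than all its $L$ edges. This has probability $2/(L+2)$, independently over segments whose positions on their rims have the same parity.

We remove three sets from $A$:

- Some hub is chosen by fewer than $n/(4q)$ outer vertices. By the Chernoff bound, this has prior mass at most $qe^{-n/(16q)}$.
- $k>\epsilon N$. By (4), this has prior mass at most $n^{-\alpha\epsilon N/3}$.
- More than $2\epsilon N$ segments are weak. This has prior mass at most $2^{N+1}(2/L)^{\epsilon N}$.

For small $\tau_1$, each bound is at most $e^{-N\ell/C}$. Since $E\Lambda\le1$, the same bounds hold for the expected contributions to $I(A)$. By Lemma 9(b), we may also remove $\{t>\bar t\}$ at a cost of $e^{-n}$. Let $A'$ be what remains.

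On $A'$, each hub shares its value $\beta_j$ with at least $n/(8q)$ outer vertices. Hence $q^{-1}\sum_j\beta_j^2\le2^{-8}\tau^2$, and at most $q/16$ hubs have $|\beta_j|>\tau/4$. By the Paley–Zygmund inequality, at least $3q/16$ hubs have $|\theta_j|\ge1/2$. So at least $q/8$ hubs have $|\beta_j-\tau\theta_j|\ge\tau/4$.

Every cycle through a spoke contains an adjacent segment. If a segment and its neighbors are not weak, both its spokes therefore lie in $\mathcal T$. Its vertices then have the value of the hub, unless one of its edges or spokes is deleted. On $A'$, this leaves at most $6\epsilon N+2\epsilon N$ exceptional segments.

The average of $\xi$ over a segment exceeds $\tau/16$ in absolute value with probability at most $2e^{-\ell/512}\le\epsilon/2$. With probability tending to one, this happens for at most $\epsilon N$ segments.

For every parameter in $A'$, there are then at least $N/10$ segments on which $v$ is a constant $d$ with $|d|\ge\tau/4$, and the average of $\xi$ is at most $\tau/16$ in absolute value. On each of them,
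$$\sum_i\{(\xi_i-d)^2-\xi_i^2\}\ge Ld^2/2\ge\ell/32 .$$
For a set $J$ of segments, let $v^J$ be $v$ reset to zero on $J$. We have shown that
$$\Lambda(v,t)\le e^{-N\ell/(640\bar t)}\sum_J\Lambda(v^J,t)\quad\text{on }A',$$
where the sum runs over all sets of segments. By Lemma 9(a), the sum has mean at most $2^N$.

For small $\tau_1$, Markov's inequality now gives $I(A)\le e^{-c_2N\ell}$ with probability tending to one, where $c_2>0$ does not depend on $\tau_1$. Choosing $\tau_1$ small enough in (13) yields $I(A)/I(\Theta)\to0$ in probability. ■

### A.5 Proof of Proposition 7

By (A5), the $a$-neighborhood of $\mathcal B$ has area at most $Ca$ for $a\le1$. The same holds if we add the boundary of the square to $\mathcal B$; call the union $\mathcal B'$. Consequently,
$$n\int_{[0,1]^2}\exp\{-n\,d(\mathbf s,\mathcal B')^2/C\}\,d\mathbf s=O(\sqrt n).\tag{14}$$

**Step 1: The radius graph.** Tile the square by pixels of side between $\gamma/4$ and $\gamma/2$. The locations in a pixel form a clique. By the Chernoff bound, with probability tending to one every pixel holds at most $H=\lceil C\log n\rceil$ locations.

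Put $\bar\beta=0$ on pixels that meet $\mathcal B$, and $\bar\beta=\beta^*$ elsewhere. All jumps of $\bar\beta$ have their endpoints in the $P=O(1/\gamma)$ pixels that come within $2\gamma$ of $\mathcal B$. Thus $\|\bar\beta-\beta^*\|^2\le CHP$, and there are at most $CH^2P$ jumps.

Order the locations in each of these pixels. Consider the event that every jump has weight above $1/H$, and that each location after the first has an edge of weight below $1/H$ to an earlier location in its pixel. Since $1-(1-1/H)^i\ge i/(2H)$ for $i\le H$, this event has probability at least
$$(1-1/H)^{CH^2P}\{H!/(2H)^H\}^P\ge e^{-CHP}.$$
On it, Kruskal's algorithm connects each of these pixels before considering any jump, so $J_{\mathcal T}(\bar\beta)\le P$. By (1), $K(\bar\beta)\le CHP=O(\sqrt{n\log n})$.

**Step 2: A complexity bound for the Delaunay graph.** Let $\varrho_i$ be the largest distance from $\mathbf s_i$ to a point of its Voronoi cell in the square. If $\varrho_i\ge a$, some point of the square at distance $a$ from $\mathbf s_i$ is the center of an empty open disk of radius $a$. A union bound over an $a/2$-net of such centers gives
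$$\mathrm{pr}(\varrho_i\ge a\mid\mathbf s_i)\le Ce^{-na^2/C}.\tag{15}$$
Let $U=\{i:d(\mathbf s_i,\mathcal B')\le2\varrho_i\}$ and $U'=\{i\in U:2\varrho_i>\gamma\}$. By (14) and (15), $E|U|=O(\sqrt n)$ and $E|U'|=O(n^{1/2-1/C})$.

Let $\mathcal G^-$ join two locations when their cells meet in the square, and put $\mathcal G'=\mathcal G\cup\mathcal G^-$. Almost surely $\mathcal G'$ is a subgraph of the Delaunay triangulation, so it is planar. Edges of $\mathcal G^-$ at $\mathbf s_i$ have length at most $2\varrho_i$.

The nerve of a finite closed convex cover is homotopy equivalent to its union. Hence the triangles formed by three cells with a common point in the square span the cycles of $\mathcal G^-$.

Every other edge of $\mathcal G'$ joins two cells that meet the boundary of the square. These boundary cells belong to $U$ and induce a connected subgraph of $\mathcal G^-$. Each such edge thus closes a cycle within $U$ whose other edges lie in $\mathcal G^-$. Adding these cycles gives a spanning family for $\mathcal G'$.

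A jump of $\beta^*$, viewed as a line segment, meets $\mathcal B$. So every jump in $\mathcal G'$ has both endpoints in $U$. A triangle of our family has circumradius at most $\varrho_i$ for each of its vertices $i$. If it contains a jump, all its vertices therefore lie in $U$.

Now suppose that $\bar\beta$ has at most $k$ clusters in $\mathcal G'$, and that its jump set $\partial'$ there is contained in that of $\beta^*$. Let $F'$ consist of the other edges of $\mathcal G'$ within $U$. Then (3) holds for $F'$ and $\partial'$, and planarity gives $|F'|+|\partial'|\le3|U|$.

Edges of $F'$ that are missing from $\mathcal G$ have both endpoints in $U'$, so there are at most $3|U'|$ of them. Restricting $F'$ and $\partial'$ to $\mathcal G$ therefore raises the left side of (3) by at most $3|U'|$. The last paragraph of the proof of Proposition 2 gives
$$K(\bar\beta)\le(k+3|U'|)\log n+3|U|=k\log n+O_P(\sqrt n).\tag{16}$$

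**Step 3: Choice of $\bar\beta$.** We keep $k$ of the clusters of $\beta^*$ in $\mathcal G'$. The others are absorbed one at a time into an adjacent kept cluster, whose value they take. Then (16) applies, and $\|\bar\beta-\beta^*\|^2$ is at most $C$ times the number of absorbed vertices.

We use the following observation. If every point of a curve in the square is closer to the sample than to $\mathcal B$, then all locations whose cells meet the curve lie in one cluster. Indeed, they lie in one region and induce a connected subgraph of $\mathcal G^-$.

By (15), $\max_i\varrho_i\le h:=C\sqrt{\log n/n}$ with probability tending to one. Under (A5), keep the clusters that contain a location at distance at least $2h$ from $\mathcal B$. The number of absorbed vertices is $O_P(nh)$.

From one such location in each kept cluster, move straight toward its nearest point of $\mathcal B$ until the distance is $2h$. By the observation, the resulting points are more than $h$ apart. Comparing areas gives $k\le C/h$. This proves the bound $O_P(\sqrt{n\log n})$.

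Under (A6), keep instead the clusters of the locations nearest to the centers, so that $k\le M_0$. Condition on $\mathbf s_i$, put $d=d(\mathbf s_i,\mathcal B)$, and let $\Gamma$ be its curve. With $\rho=1/(6M_0)$,
$$d\{\Gamma(u),\mathcal B\}\ge\max(d-u,\ u/M_0)\ge2\rho(d+u).$$
Define $u_a$ by $d+u_a=d(1+\rho)^a$, for those $a=0,1,\ldots$ that fall on the curve. Suppose that each open disk with center $\Gamma(u_a)$ and radius $\rho(d+u_a)$ contains a location. Then the observation applies to $\Gamma$, and $\mathbf s_i$ is not absorbed.

The probability that $\mathbf s_i$ is absorbed is therefore at most
$$\min\Big[1,\ \sum_{a\ge0}\exp\{-nd^2(1+\rho)^{2a}/C\}\Big]\le Ce^{-nd^2/C}.$$
By (14), the expected number of absorbed vertices is $O(\sqrt n)$. ■

### A.6 Proof of Corollary 8

The probability bounds behind Theorems 4 and 5 are uniform over graphs, so we may apply them conditionally on the locations.

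For (a), apply Proposition 7 to each coefficient. By (A1), the left side of (2) is $O_P(n\varepsilon_n^2)$. We may assume that $M_n$ grows slowly, and use Theorem 5 with $r_n=M_nn\varepsilon_n^2$.

For (b), the jumps in any spanning tree form a forest on the locations within $\gamma$ of $\mathcal B$. Hence $g_n^*=O_P(\sqrt{n\log n})$, as in Proposition 5 of Luo et al. (2021).

With probability tending to one, a fixed fraction of the locations lie in the given disk together with all their neighbors. The Delaunay graph has average degree below six, and the radius graph has maximum degree $O(\log n)$ with probability tending to one. After enlarging $M_0$, Assumption (A3) thus holds with $\Delta_n=C$ and $\Delta_n=C\log n$, respectively. Theorem 4 completes the proof. ■
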